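# Understanding and Bounding the Advantage of Low-Curvature Ensembles in Adversarial Defense

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial defenses flatten the loss surface, and a flat classifier has difficulty separating nearby examples of different classes. This has been offered as a reason why ensembles defend better than single classifiers, with a proof for two MLPs. We determine how much this mechanism can deliver for larger ensembles and arbitrary combiners.

The *ensemble advantage* is the worst-case factor by which a single classifier must exceed the members' loss curvature to reproduce the predictions that the ensemble makes with margin $\gamma$. Let $\gamma\le1/25$. For two classes, $N\ge3$ members and every norm on $\mathbb R^d$, we prove that the advantage has order $\beta(\lceil\log N\rceil)/\gamma$, up to a factor $O((\log\log N)^4)$. Here $\beta(m)$ is the squared martingale type 2 constant of the norm, computed with only $m$ steps. For each $\ell_p$ norm and $C$ classes, with $C^2\le N\le d$, we find the exact order. The max combiner attains our lower bounds. Averaging gains at most $O(\log C)$ if the single classifier is allowed half the margin.

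The curvature bound is assumed at every input and for every label. The results concern which classifiers exist, with no limit on their size or running time.

## 1 Introduction

Adversarial training tends to reduce the curvature of the loss as a function of the input, and several defenses penalize this curvature directly [12, 16]. Flatness has a cost, because a flat classifier cannot change its confidence quickly. Deng and Mu [7] proposed that ensembles recover part of this cost. They considered *ambiguous pairs*, which are nearby examples with different labels. Under assumptions on the members' confidence, they showed that the average or maximum of two low-curvature MLPs has smaller expected 0-1 loss on such pairs than one MLP. They left open larger ensembles, other architectures and other combiners.

Their comparison is with one randomly drawn member. To explain why an ensemble is needed, one should compare it with the best single classifier. We therefore ask:

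> How much more curvature does a single classifier need in order to do everything that an ensemble of $N$ flat classifiers does?

A margin has to be part of this question, since scaling down the logits reduces curvature without changing any decision. We require the single classifier to reproduce, with margin $\gamma$, every prediction that the ensemble makes with margin $\gamma$. It then has no larger adversarial margin risk, for all distributions and attack strengths at once.

The answer depends on the norm in which curvature is measured. For two classes, $\gamma\le1/25$ and $4\le N\le d$, our results give the following worst-case factors.

| Norm | Order of the advantage |
|---|---|
| $\ell_2$ | $1/\gamma$ |
| $\ell_1$ or $\ell_\infty$ | $(\log N)/\gamma$ |
| $\ell_p$, $2<p<\infty$ | $\min(p,\log N)/\gamma$ |
| $\ell_p$, fixed $1<p<2$ | $(\log N)^{2/p-1}/\gamma$ |

These are cases of one law (Theorem 4.1). For every norm, up to a power of $\log\log N$, the advantage of $N$ members is determined by how far a fair random walk can travel in $\log N$ steps.

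The mechanism can thus produce an arbitrarily large advantage at small margins, but it rewards ensemble size only weakly. In the Euclidean setting of [7], the worst-case advantage of any number of members is within a constant of that of three. Under $\ell_\infty$ it grows logarithmically, and no combiner improves on the order attained by the max combiner. We also determine the dependence on the number of classes (Theorem 4.5), and show that averaging captures almost none of the advantage (Theorem 4.6).

The main difficulty is that the members are nonlinear. In a general norm, a walk of small quadratic variation can travel so far that the members' gradients change completely, so they cannot be linearized at the starting point. Proposition 5.1 overcomes this by using the stability of each gradient along directions that the walk has already taken.

## 2 Related Work

**Ensemble Adversarial Defense:** Practical methods encourage members to differ in their predictions, gradients or vulnerabilities [14, 18, 19]. Yang et al. [20] give conditions for an ensemble of smooth members to be certifiably robust, and Zhang et al. [21] analyze robust margin boosting. These works do not bound the advantage over all single classifiers of a given curvature.

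**Robust Learning Theory:** Some classes can be robustly learned only by leaving the class [11]. Bagging achieves sample complexity linear in the VC dimension [10], and a variant achieves optimal rates [9]. Those benefits are statistical. The benefit studied here concerns representation and persists with unlimited data.

**Smooth Approximation:** Lasry and Lions [22] smooth Lipschitz functions on Hilbert space at a dimension-free cost. Kryštof [23] inserts a smooth function between a semiconvex and a semiconcave one in any normed space. Smoothing the maximum of $N$ coordinates costs order $\log N$ [4, 13]. Smooth bump functions, smooth renormings and martingale type 2 are classically related [8, 15].

Our Lemma 5.2 is a form of these envelope constructions. The simple bounds $m$ and $\beta(\infty)$ in Theorem 4.1 could be assembled from this literature, and our $\ell_\infty$ example is a relative of the lower bound in [4]. To our knowledge, the characterization by $\log N$ steps and the tight multiclass law are new. The proofs also use Burkholder's good-$\lambda$ method [6], sequential symmetrization and chaining [17], and the idea of chaining with expected code lengths in place of cardinalities [1].

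## 3 Notations and Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. We write $\log$ for the base-2 logarithm. The notation $a\lesssim b$ means $a\le cb$ for an absolute constant $c$, and $a\asymp b$ means that both directions hold.

A classifier $h$ maps $\mathbb R^d$ continuously to positive probability vectors on $C\ge2$ classes. Its cross-entropy losses are $\ell_c=-\ln h_c$. The curvature of a continuous function is

$$\operatorname{curv}(f)=\sup_{x,\,u\ne0}\frac{|f(x+u)+f(x-u)-2f(x)|}{\|u\|^2},$$

and the *loss curvature* of $h$ is $\max_c\operatorname{curv}(\ell_c)$.

The condition $\operatorname{curv}(f)\le\Lambda$ says that $f$ has a $\Lambda$-Lipschitz derivative along every unit-speed line. In particular, it is a local condition. By mollification and polarization of the Hessian, such an $f$ is continuously differentiable and satisfies

$$|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tfrac\Lambda2\|u\|^2,\qquad \|\nabla f(x+u)-\nabla f(x)\|_*\le2\Lambda\|u\|. \tag{1}$$

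For $\ell_2$ the factor $2$ is unnecessary, so our definition is the supremum of the curvature measure used in [7, 12]. Optimizing over $u$ in the first inequality gives

$$f\ge0\quad\Longrightarrow\quad\|\nabla f\|_*^2\le2\Lambda f. \tag{2}$$

An ensemble consists of classifiers $h^1,\dots,h^N$ and an arbitrary map $\Phi:\mathbb R^{N\times C}\to[C]$, called the combiner. Write $H(x)=(h^i_c(x))_{i,c}$. The ensemble *predicts $c$ at $x$ with margin $\gamma$* if

$$\Phi(H')=c\quad\text{whenever}\quad\|H'-H(x)\|_\infty<\gamma/2.$$

For a single classifier, and for the average and max combiners, this means that the score of $c$ leads all other scores by at least $\gamma$. The definition also covers voting, member selection and learned stacking.

The *adversarial margin risk* $R_{r,\gamma}$ is the probability, over an example $(x,y)$, that $y$ fails to be predicted with margin $\gamma$ somewhere within distance $r$ of $x$.

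Finally, let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. A sequence is *predictable* if its $t$-th term depends only on $\varepsilon_{<t}$. A *walk* is a process

$$M_t=M_0+\sum_{s\le t}\varepsilon_su_s$$

with a fixed starting point and predictable steps $u_s\in\mathbb R^d$. It is a *unit walk* if all $\|u_s\|\le1$. A stopped walk is again a walk, with its later steps set to zero.

## 4 A Curvature Theory for Ensemble Advantage

Our main result holds for every norm. The assumption and the two quantities in it are defined immediately afterwards.

**Theorem 4.1.** *Let $N\ge3$, $m=\lceil\log N\rceil$ and $0<\gamma\le1/25$. For members satisfying Assumption 4.2, the two-class ensemble advantage satisfies*

$$\frac{\beta(m)}{\gamma}\ \lesssim\ \Gamma(N,2,\gamma)\ \lesssim\ \frac{\min\{\beta(m)\log^4m,\ m,\ \beta(\infty)\}}{\gamma}.$$

*The lower bound is attained with the max combiner. For $C$ classes, the upper bound holds with $m=\lceil\log(NC)\rceil$ and with $\ln(1+\gamma C)/\gamma^2$ in place of $1/\gamma$.*

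**Assumption 4.2 (Flat Members).** Every member has loss curvature at most $\lambda$, where $\lambda>0$.

**Definition 4.3 (Ensemble Advantage).** $\Gamma(N,C,\gamma)$ is the infimum of the numbers $\Gamma$ with the following property. For every ensemble of $N$ members satisfying Assumption 4.2, some classifier of loss curvature at most $\Gamma\lambda$ predicts $c$ with margin $\gamma$ wherever the ensemble does, for every class $c$.

Rescaling the input shows that this number does not depend on $\lambda$.

**Definition 4.4 (Walk Constant).** Let

$$\beta(m)=\sup\frac{\mathbb E\|M_m-M_0\|^2}{\mathbb E\sum_{t\le m}\|u_t\|^2},\qquad\beta(\infty)=\sup_m\beta(m),$$

where the first supremum is over nonconstant walks with $m$ steps.

The function $\beta$ is nondecreasing. The triangle inequality gives $1\le\beta(m)\le m$ and $\beta(2m)\le2\beta(m)$. Letting $N$ grow in Theorem 4.1 shows that two-class ensembles of unlimited size have advantage of exact order $\beta(\infty)/\gamma$.

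For $\ell_p$ norms there is no gap at finite $N$ either, and the advantage appears as a constant difference in risk.

**Theorem 4.5.** *Let the norm be $\ell_p$, let $C^2\le N\le d$, and let $0<\gamma\le1/25$. Put*

$$\Gamma_p=b_p(N)\,\frac{\ln(1+\gamma C)}{\gamma^2},\qquad b_p(N)=\begin{cases}(\log N)^{2/p-1},&1\le p\le2,\\ \min(p,\log N),&2<p\le\infty.\end{cases}$$

*Then $\Gamma(N,C,\gamma)\asymp\Gamma_p$, except that the upper constant may depend on $p$ when $1<p<2$.*

*Moreover, for an absolute constant $c_*>0$ and every $\lambda>0$, there is a finitely supported distribution on which:*

1. *a max-combined ensemble of $N$ members satisfying Assumption 4.2 has $R_{r,\gamma}=0$ at radius $r=\gamma/\sqrt\lambda$;*
2. *every classifier of loss curvature at most $c_*\Gamma_p\lambda$ has $R_{0,\gamma/2}\ge1/8$.*

Thus the single classifier fails even without an attack and with only half the margin required. Averaging behaves differently.

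**Theorem 4.6.** *For any norm, let $\bar h$ be the average of any number of members satisfying Assumption 4.2. The classifier $g_c=\frac12(\bar h_c+1/C)$ has loss curvature at most $(1+2\ln(2C))\lambda$. It makes with margin $\gamma/2$ every prediction that $\bar h$ makes with margin $\gamma$.*

On the distribution of Theorem 4.5, an average of arbitrarily many members therefore has $R_{0,\gamma}\ge1/8$, unless some member has loss curvature $\gtrsim\Gamma_p\lambda/\log C$.

For two classes and two members, the max and average combiners have identical score gaps. A two-member max ensemble is therefore worth less than a factor of four in curvature, at half the margin. With a third member, the factor becomes unbounded as $\gamma\to0$ (Appendix B).

**Assumption Discussion.** We make no assumption on the architecture, weights, accuracy or independence of the members. We do require the curvature bound at every input and for every label, whereas training controls it mainly near the data and for the true label. The upper bounds are pointwise, so they apply to arbitrary perturbation sets. In particular, the $\ell_2$ bound covers the setting of [7], where curvature is Euclidean and attacks are bounded in $\ell_\infty$.

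## 5 Converting an Ensemble into a Single Classifier

This section proves the upper bounds in Theorems 4.1 and 4.5. We first show that the members move little along short walks. We then smooth any function with this property, and use the smoothed functions to build logits. Throughout, we rescale so that $\lambda=1$.

### 5.1 Bounding the Movement of the Members

Let $\kappa(N)$ be the least $\kappa\ge1$ for which

$$\mathbb E\max_{i\le N}|f_i(M_n)-f_i(M_0)|\le\rho\sqrt{\kappa n}+\kappa n \tag{3}$$

holds for all $n\ge1$ and $\rho>0$, all unit walks, and all $\rho$-Lipschitz functions $f_1,\dots,f_N$ of curvature at most $1$.

**Proposition 5.1.** *For every norm, $\kappa(N)\le\min\{2\ln(2N),\beta(\infty)\}$. Also, with $L=\lceil\log\log(2N)\rceil$,*

$$\sqrt{\kappa(N)}\ \lesssim\ \sum_{k=0}^{L}\sum_{j=0}^{k}\sqrt{\beta(2^j)}. \tag{4}$$

The proof is in Appendix A.2. For $N\ge3$ and $m=\lceil\log N\rceil$ we have $2^L\le4m$, so

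$$\kappa(N)\lesssim\min\{\beta(m)\log^4m,\ m,\ \beta(\infty)\}. \tag{5}$$

To apply this to the members, differentiate $h_c=e^{-\ell_c}$ along a unit-speed line and use (2):

$$|h_c'|^2\le2\ell_ce^{-2\ell_c}\le1,\qquad|h_c''|\le(1+2\ell_c)e^{-\ell_c}\le2.$$

Thus the $NC$ functions $h^i_c/2$ are $\frac12$-Lipschitz and have curvature at most $1$. Consider a walk with $n$ steps of norm at most $\eta$, and put $v=n\eta^2$. Applying (3) to the functions $z\mapsto h^i_c(\eta z)/(2\eta^2)$ gives

$$\mathbb E\|H(M_n)-H(M_0)\|_\infty\le\sqrt{\kappa v}+2\kappa v,\qquad\kappa=\kappa(NC). \tag{6}$$

### 5.2 Smoothing by Walks

**Lemma 5.2.** *Let $G:\mathbb R^d\to[0,1]$ be Lipschitz and let $v>0$. Suppose that $\mathbb E|G(M_n)-G(M_0)|\le1/8$ for every $n$ and every walk with steps of norm at most $\sqrt{v/n}$. Then some $g:\mathbb R^d\to[0,1]$ satisfies $|g-G|\le1/8$ and $\operatorname{curv}(g)\le2/v$.*

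*Proof.* Fix $n$ and let $\eta=\sqrt{v/n}$. A *plan* is a walk from $0$ with steps of norm at most $\eta$, together with a bounded stopping time $\tau$. Comparing $\tau$ with $\min(\tau,n)$ shows that every plan satisfies

$$|\mathbb EG(x+M_\tau)-G(x)|\le\tfrac18+\Pr(\tau>n)\le\tfrac18+\mathbb E\tau/n. \tag{7}$$

Optimizing over plans, define

$$F_n(x)=\inf\mathbb E[G(x+M_\tau)+\tau/n],\qquad g_n(x)=\sup\mathbb E[F_n(x+M_\tau)-\tau/n].$$

The plan $\tau=0$ and (7) give $G-\frac18\le F_n\le G$ and $F_n\le g_n\le G+\frac18$. Both functions take values in $[0,1]$ and inherit the Lipschitz bound of $G$.

Write $\Delta_uf(x)=f(x+u)+f(x-u)-2f(x)$, and let $\|u\|\le\eta$. One step $\pm u$, followed by a plan chosen for each outcome, is again a plan. Hence

$$\Delta_uF_n\ge-2/n,\qquad\Delta_ug_n\le2/n.$$

The first inequality is preserved by translating, averaging, adding constants and taking suprema. It therefore also holds for $g_n$, and so $|\Delta_ug_n|\le2/n$.

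For arbitrary $u$, put $k=\lceil\|u\|/\eta\rceil$. The identity

$$\Delta_uf(x)=\sum_{|j|<k}(k-|j|)\,\Delta_{u/k}f(x+ju/k)$$

gives $|\Delta_ug_n|\le2k^2/n$, which tends to $2\|u\|^2/v$ as $n\to\infty$. By the Arzelà–Ascoli theorem, a subsequence of $g_n$ converges locally uniformly. Its limit has the required properties. ∎

### 5.3 Assembling the Classifier

Let $A_c$ be the set on which the ensemble predicts $c$ with margin $\gamma$. For $c\ne c'$, the sets $H(A_c)$ and $H(A_{c'})$ are at $\ell_\infty$ distance at least $\gamma$. Otherwise, $\Phi$ would assign both labels to a midpoint. Define

$$G_c(x)=\max\Big\{0,\ 1-\tfrac2\gamma\operatorname{dist}_\infty\big(H(x),H(A_c)\big)\Big\},$$

with $G_c=0$ if $A_c$ is empty. Then $G_c=1$ on $A_c$, and at most one $G_c$ is positive at any point.

By (6), Lemma 5.2 applies to each $G_c$ with $v=\gamma^2/(400\kappa)$. It gives $g_c:\mathbb R^d\to[0,1]$ with $|g_c-G_c|\le1/8$ and curvature at most $\Lambda=800\kappa/\gamma^2$. By (2), $\|\nabla g_c\|_*^2\le2\Lambda$.

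Fix a smooth nondecreasing function $\psi$ that equals $0$ below $1/4$ and $1$ above $3/4$. The single classifier is

$$h=\operatorname{softmax}\big(a\psi(g_1),\dots,a\psi(g_C)\big),\qquad a=\ln(1+2\gamma C).$$

On $A_c$, class $c$ leads by $(e^a-1)/(e^a+C-1)\ge\gamma$.

It remains to bound the loss curvature. Near any point, all logits except possibly one, say the $c$-th, vanish. Each loss is then $\varphi(g_c)$, where $\varphi$ is either $\ln(C-1+e^{a\psi})$ or this function minus $a\psi$. Put $q=e^{a\psi}/(C-1+e^{a\psi})$. Then

$$|\varphi'|\lesssim a,\qquad|\varphi''|\lesssim a+qa^2(\psi')^2.$$

Since $e^a\le2C$, we have $q\le2e^{-a(1-\psi)}$. Applying (2) to $1-\psi$ gives $(\psi')^2\lesssim1-\psi$. As $te^{-t}$ is bounded for $t\ge0$, it follows that $|\varphi''|\lesssim a$. The loss curvature of $h$ is therefore $O(a\Lambda)$, and

$$\Gamma(N,C,\gamma)\lesssim\kappa(NC)\,\frac{\ln(1+\gamma C)}{\gamma^2}. \tag{8}$$

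Together with (5), this proves the upper bounds in Theorem 4.1.

For Theorem 4.5, note that $\log(NC)\le\frac32\log N$. There are three cases.

- For $p=1$ and $p=\infty$, use $\kappa(NC)\le2\ln(2NC)$.
- For $2\le p<\infty$, combine that bound with $\beta(\infty)\le p-1$. The latter follows by iterating the inequality $\frac12(\|x+u\|_p^2+\|x-u\|_p^2)\le\|x\|_p^2+(p-1)\|u\|_p^2$ of [2].
- For $1<p<2$, consider the linear map from predictable steps to $M_m-M_0$, with the norms in Definition 4.4. Its norm is at most $\sqrt m$ for $\ell_1$ and equals $1$ for $\ell_2$, also over the complex numbers. The Riesz–Thorin theorem for mixed norms [3] gives $\beta(m)\le m^{2/p-1}$. Both sums in (4) are then bounded by geometric series, so $\kappa(NC)=O_p((\log N)^{2/p-1})$.

Substituting in (8) proves the upper bound in Theorem 4.5.

## 6 Conclusion, Limitation and Future Work

We have measured how much an ensemble can gain from combining flat members. For two classes and small margins, the worst-case gain is governed by a walk of $\log N$ steps in the norm that defines flatness. The max combiner attains the optimal order for $\ell_p$ norms in the range of Theorem 4.5. Averaging gains at most a logarithm of the number of classes, at half the margin. This suggests that the success of large averaged ensembles owes more to generalization or optimization than to representation under a curvature bound.

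The work has several limitations. For general norms a factor $(\log\log N)^4$ remains, and we do not know whether it is necessary. The tight multiclass result assumes $C^2\le N\le d$. The constants are not optimized, and the lower bounds use constructed data. Finally, the conversion in Section 5 proves existence only. Finding an efficient conversion with the same curvature is a natural next problem.

# Appendix

## A Proof of Theoretical Results

We first record three standard martingale facts and prove Proposition 5.1. The lower bounds then follow from walks that reach confidently classified points with little quadratic variation. Along such walks, the loss of a single flat classifier cannot decrease much.

### A.1 Lemma A.1 and Its Proof

**Lemma A.1.**

1. *Martingale differences $v_1,\dots,v_m$ in $\mathbb R^d$, on a finite probability space, satisfy*
$$\mathbb E\Big\|\sum_bv_b\Big\|^2\le4\beta(m)\sum_b\mathbb E\|v_b\|^2.$$
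2. *Let $\omega$ be the least constant such that $s^2\Pr(\|M_m-M_0\|\ge s)\le\omega\,\mathbb E\sum_t\|u_t\|^2$ for all $s>0$ and all $m$-step walks. Then $\beta(m)\le324\,\omega$.*
3. *Let $(c_{j,t})_{t\le n}$ be a countable family of real predictable sequences, which may also depend on randomness independent of the signs. Let $w_j>0$ with $\sum_jw_j\le1$. Every random index $J$ taking finitely many values satisfies*
$$\mathbb E\sum_t\varepsilon_tc_{J,t}\le\Big(2\,\mathbb E\ln\frac1{w_J}\cdot\mathbb E\sum_tc_{J,t}^2\Big)^{1/2}.$$

*Proof.* (1) Take a decoupled tangent sequence [5]. That is, given all the original randomness, draw the $v_b'$ independently, each from the conditional law of $v_b$ given its past. The differences $y_b=v_b-v_b'$ are conditionally symmetric in the enlarged filtration. Jensen's inequality gives $\mathbb E\|\sum v_b\|^2\le\mathbb E\|\sum y_b\|^2$, and we have $\mathbb E\|y_b\|^2\le4\mathbb E\|v_b\|^2$.

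Set $U_0(z)=\|z\|^2$ and

$$U_j(z)=\sup_u\Big\{\tfrac12U_{j-1}(z+u)+\tfrac12U_{j-1}(z-u)-\beta(m)\|u\|^2\Big\}.$$

By Definition 4.4, $U_m(0)=0$. Since $0\le U_0\le U_1\le\cdots$, this also shows that $U_0,\dots,U_{m-1}$ are finite. Conditional symmetry makes

$$U_{m-b}\Big(\sum_{j\le b}y_j\Big)-\beta(m)\sum_{j\le b}\|y_j\|^2$$

a supermartingale. Taking expectations at $b=m$ proves the claim.

(2) Clearly $1\le\omega\le\beta(m)$. Let $M_0=0$, $M^*=\max_t\|M_t\|$ and $T^2=\sum_t\|u_t\|^2$. By stopping, the inequality defining $\omega$ also holds for $M^*$.

Fix $s>0$ and let $\delta^2=1/(18\omega)$. Form a new walk by keeping step $t$ only if $\max_{j<t}\|M_j\|>s$ and $\sum_{j\le t}\|u_j\|^2\le\delta^2s^2$. Both conditions are predictable. On the event $\{M^*>3s,\ T\le\delta s\}$, the new walk travels more than $s$. Hence

$$\Pr(M^*>3s)\le\Pr(T>\delta s)+\omega\delta^2\Pr(M^*>s).$$

Integrating against $2s\,ds$ gives $\frac19\mathbb E(M^*)^2\le18\omega\,\mathbb ET^2+\frac1{18}\mathbb E(M^*)^2$, as required.

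(3) For every $s>0$,

$$\mathbb E\sum_jw_j\exp\Big(s\sum_t\varepsilon_tc_{j,t}-\frac{s^2}2\sum_tc_{j,t}^2\Big)\le1.$$

Keep only the term $j=J$, apply Jensen's inequality, and optimize $s$. ∎

### A.2 Proof of Proposition 5.1

Take functions and a unit walk as in (3), and put $Y=\max_i|f_i(M_n)-f_i(M_0)|$. Lipschitz continuity gives $\mathbb EY\le\rho\sqrt{\beta(\infty)n}$, so $\kappa(N)\le\beta(\infty)$.

Extend the list to the $2N$ functions $\pm f_i$. Define

$$a_{i,t}=\langle\nabla f_i(M_{t-1}),u_t\rangle,$$

and let $I$ be the first index maximizing $\sum_t\varepsilon_ta_{i,t}$. By (1),

$$\mathbb EY\le\frac n2+\mathbb E\sum_t\varepsilon_ta_{I,t}. \tag{9}$$

Lemma A.1(3) with uniform weights now gives $\kappa(N)\le2\ln(2N)$. In particular, $\kappa=\kappa(N)$ is finite.

To prove (4), we use (3) to derive an improved version of itself. The idea is to predict the sequence $a_{I,t}$ from a short message about $I$.

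**Step 1: a second-moment form of (3).** Let $\mu=\rho\sqrt{\kappa n}+\kappa n$. Stop the walk when some function first differs from its initial value by more than $2\mu$. By (3) and Markov's inequality, this happens within $n$ steps with probability at most $1/2$. The overshoot is at most $\rho\le\mu$. Restarting at each such time gives $\Pr(Y>3j\mu)\le2^{-j}$ for every integer $j\ge1$. Therefore

$$(\mathbb EY^2)^{1/2}\lesssim\rho\sqrt{\kappa n}+\kappa n. \tag{10}$$

**Step 2: stability along fixed directions.** For any fixed vectors $z_i$ of norm at most $1$, we claim that

$$\Big(\mathbb E\max_i\langle\nabla f_i(M_n)-\nabla f_i(M_0),z_i\rangle^2\Big)^{1/2}\lesssim\sqrt{\kappa n}. \tag{11}$$

Put $s=\sqrt{\kappa n}$ and $g_i(x)=\frac12(f_i(x+sz_i)-f_i(x))$. These functions have curvature at most $1$. By (1), they are $s$-Lipschitz and satisfy

$$|2g_i(x)/s-\langle\nabla f_i(x),z_i\rangle|\le s/2.$$

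Apply (10) to the $g_i$, in two groups of $N$. The left side of (11) is at most $s+O(s^2)/s$, which proves the claim.

**Step 3: prediction from a short message.** Suppose for now that $n$ is a power of two. Fix $m=2^k\le n$, and set

$$B_k=\sum_{j=0}^k\sqrt{\beta(2^j)},\qquad Q_k=c_0B_k(\rho+\sqrt{\kappa n}),\qquad\alpha=Q_k/\sqrt m,$$

where $c_0$ is an absolute constant chosen below.

Split $\{1,\dots,n\}$ into $m$ consecutive blocks of equal length. In block $b$, choose a uniform time $\tau_b$, independently of the signs and of the other times. Recursively in $b$, define

$$p_t=\mathbb E[a_{I,t}\mid\varepsilon_{<t},\tau_{<b},Z_{<b}]\quad\text{for $t$ in block }b,\qquad e_b=a_{I,\tau_b}-p_{\tau_b},$$

and let $Z_b$ be $e_b/\alpha$ rounded to the nearest integer, with a fixed rule for ties. The message is $Z=(Z_1,\dots,Z_m)$. We will prove

$$\mathbb E\sum_{t\le n}(a_{I,t}-p_t)^2\le\frac{9nQ_k^2}{m},\qquad\mathbb E\sum_{b\le m}|Z_b|\le4m. \tag{12}$$

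Let $\mathcal G_b$ be generated by all the times $\tau$, the signs $\varepsilon_{<\tau_b}$, and $Z_{<b}$. These $\sigma$-fields increase with $b$. The times $\tau_{\ge b}$ are independent of $(\varepsilon,\tau_{<b},Z_{<b})$, so $\mathbb E[e_b\mid\mathcal G_b]=0$. Define

$$d_b=\alpha\big(Z_b-\mathbb E[Z_b\mid\mathcal G_b]\big),\qquad v_b=d_bu_{\tau_b},\qquad\xi_b=\nabla f_I(M_{\tau_b-1}).$$

Then $|d_b-e_b|\le\alpha$, and the $v_b$ are martingale differences.

For an interval $J\subseteq[m]$, write $v_J=\sum_{b\in J}v_b$ and $D_J^2=\mathbb E\sum_{b\in J}d_b^2$. Put $D=D_{[m]}$. Lemma A.1(1) gives

$$(\mathbb E\|v_J\|^2)^{1/2}\le2\sqrt{\beta(|J|)}\,D_J. \tag{13}$$

Since $p_{\tau_b}$ is $\mathcal G_b$-measurable, we have $\mathbb Ed_be_b=\mathbb E\langle\xi_b,v_b\rangle$. Hence

$$D^2\le\mathbb E\sum_b\langle\xi_b,v_b\rangle+\alpha\sqrt m\,D. \tag{14}$$

Telescope each $\xi_b$ through the right endpoints of the dyadic intervals containing $b$. This gives

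$$\sum_b\langle\xi_b,v_b\rangle=\langle\xi_m,v_{[m]}\rangle+\sum_J\langle\xi_{\max J}-\xi_{\max J+|J|},\,v_J\rangle, \tag{15}$$

where $J$ ranges over the dyadic intervals that are left halves of their parents. By (13), the first term has expectation at most $2\rho\sqrt{\beta(m)}D$.

Consider one such $J$, and let $b=\max J$. By induction on the definitions, $Z_1,\dots,Z_b$ and $d_1,\dots,d_b$ are functions of $(I,\tau,\varepsilon_{<\tau_b})$. Conditional on $(\tau,\varepsilon_{<\tau_b})$, the vector $v_J$ therefore has one fixed value for each possible value of $I$.

Under the same conditioning, the remaining signs are independent and uniform. The process from time $\tau_b-1$ to time $\tau_{b+|J|}-1$ is thus a unit walk with at most $2|J|n/m$ steps. Apply (11) to it, with $z_i$ equal to the normalized value of $v_J$ when $I=i$. Take $z_i=0$ if that value is zero or if $i$ is impossible. Cauchy–Schwarz and (13) then give

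$$\mathbb E\big|\langle\xi_b-\xi_{b+|J|},v_J\rangle\big|\lesssim\sqrt{\kappa|J|n/m}\,\sqrt{\beta(|J|)}\,D_J.$$

The intervals of length $2^j$ are disjoint, so their $D_J$ sum to at most $\sqrt{m/2^j}\,D$. Their total contribution to (15) is $O(\sqrt{\kappa n\beta(2^j)}\,D)$.

Summing over $j$ shows that the expectation of (15) is at most $Q_kD$, if $c_0$ is large enough. None of these constants depends on $\alpha$. Now (14) gives $D\le2Q_k$, and so

$$\Big(\mathbb E\sum_be_b^2\Big)^{1/2}\le D+\alpha\sqrt m\le3Q_k.$$

The time $\tau_b$ is uniform in its block and independent of the errors $a_{I,t}-p_t$ in that block. This proves the first part of (12). The second follows from $|Z_b|\le|e_b|/\alpha+1/2$ and Cauchy–Schwarz.

**Step 4: chaining.** Let $L'=\min(L,\log n)$. Carry out Step 3 for $k=0,\dots,L'$, with independently chosen times, and call the results $p^k$ and $Z^k$.

Substituting a fixed $z\in\mathbb Z^{2^k}$ for $Z^k$ turns $p^k$ into a predictable sequence, which also depends on the chosen times. We give it the value zero on impossible histories. Assign $z$ the weight

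$$w(z)=\prod_b\frac{2^{-|z_b|}}3.$$

These weights sum to one, and (12) gives $\mathbb E\ln(1/w(Z^k))\lesssim2^k$.

Apply Lemma A.1(3) with index $(Z^k,Z^{k+1})$ and product weights. By (12),

$$\mathbb E\sum_t\varepsilon_t(p^{k+1}_t-p^k_t)\lesssim\sqrt{2^k\cdot nQ_{k+1}^2/2^k}=\sqrt n\,Q_{k+1}.$$

The sequence $p^0$ uses no message, so $\mathbb E\sum_t\varepsilon_tp^0_t=0$. For the remaining term, we claim that

$$\mathbb E\sum_t\varepsilon_t(a_{I,t}-p^{L'}_t)\lesssim\sqrt n\,Q_{L'}.$$

If $L'=L$, this follows from Lemma A.1(3) with index $(I,Z^L)$, because $\ln(2N)\le2^L$. Otherwise $2^{L'}=n$, and it follows from Cauchy–Schwarz and (12).

Let $S=\sum_{k=0}^LB_k\ge1$, and insert these estimates in (9). For general $n$, first pad the walk with zero steps to the next power of two. We obtain an absolute constant $c_1\ge1$ such that

$$\mathbb EY\le c_1S\rho\sqrt n+(1+c_1S\sqrt\kappa)\,n$$

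for all functions and walks in (3). By the minimality of $\kappa$,

$$\kappa\le\max\{c_1^2S^2,\ 1+c_1S\sqrt\kappa\}.$$

Since $\kappa$ is finite, this gives $\sqrt\kappa\lesssim S$, which is (4). ∎

### A.3 Proof of the Lower Bound in Theorem 4.1

**Base Classifiers.** Both lower bounds use the same members. Take $\lambda=1$, and define

$$\theta(t)=\tfrac34+\tfrac15\tanh(t/5),\qquad R=120\gamma\le5.$$

We have $0.55<\theta<0.95$, $|\theta'|\le1/25$ and $|\theta''|\le1/125$. Hence $\ln\theta$ and $\ln(1-\theta)$ have second derivatives bounded in absolute value by $1$. Also, $\theta'\ge1/60$ on $[0,5]$.

For a class $c$ and a functional $\xi$ with $\|\xi\|_*\le1$, the member $(c,\xi)$ gives probability $\theta(\langle\xi,x\rangle)$ to $c$ and splits the remainder equally among the other classes. Its loss curvature is at most $1$. Each member gives more than $1/2$ to its own class. If every class has a member, the max score of each class is therefore attained by one of its own members.

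**Ensemble Classifier.** Let $m'=\max(1,m-2)$, so that $\beta(m)\le4\beta(m')$. Take $\omega$ from Lemma A.1(2) for $m'$ steps. After rescaling a nearly extremal walk, we have a walk from $0$ for which

$$\pi=\Pr(\|M_{m'}\|\ge2R)>0,\qquad V=\mathbb E\sum_t\|u_t\|^2,\qquad V/\pi\le8R^2/\omega.$$

Choose a norming functional for each nonzero endpoint, and close this set under negation. Call the result $\Xi$. If $m\ge3$, it has at most $2^{m'+1}\le N-1$ elements. If $m=2$, two functionals suffice. Define the seminorm

$$|x|_\Xi=\max_{\xi\in\Xi}\langle\xi,x\rangle.$$

Use the members $(1,\xi)$ for $\xi\in\Xi$, and one constant member that gives probability $\theta(R/2)$ to class $2$. Repeat members to reach exactly $N$. The max scores of the two classes are $\theta(|x|_\Xi)$ and $\theta(R/2)$. The ensemble therefore predicts class $2$ at $0$, and class $1$ wherever $|x|_\Xi\ge R$, with margin $\gamma$ in both cases.

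**Single Classifier.** Run independent copies of the walk consecutively. Stop after the first copy that ends at a point $X$ with $|X|_\Xi\ge R$. Any copy whose increment has norm at least $2R$ forces a stop. Hence the number of copies is dominated by a geometric variable of mean $1/\pi$, and the expected sum of squared step norms is at most $V/\pi$.

Suppose that a classifier of loss curvature $\Lambda$ reproduces the ensemble's predictions with margin $\gamma$. Along the concatenated walk,

$$\ell_1(M_t)+\frac\Lambda2\sum_{s\le t}\|u_s\|^2$$

is a submartingale. Optional stopping applies, because $\ell_1$ grows at most quadratically and the number of copies has geometric tails. Since $h_1(0)\le(1-\gamma)/2$ and $h_1(X)\ge(1+\gamma)/2$,

$$2\gamma\le\ln\frac{1+\gamma}{1-\gamma}\le\ell_1(0)-\mathbb E\ell_1(X)\le\frac{4\Lambda R^2}{\omega}.$$

Therefore $\Lambda\gtrsim\omega/\gamma\gtrsim\beta(m)/\gamma$. ∎

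### A.4 Proof of the Lower Bound in Theorem 4.5

We again take $\lambda=1$ and use the members of Appendix A.3.

**Ensemble Classifier.** Let $n=\lfloor\log(N/C)\rfloor$ if $p\le2$, and $n=\lfloor\min\{p,\log(N/C)\}\rfloor$ otherwise. Then $n\ge1$ and $C2^n\le N\le d$. Give each class its own block of $2^n$ coordinates.

Within each block, we choose vectors $u_1,\dots,u_n$ and functionals $\xi_\sigma$ for $\sigma\in\{\pm1\}^n$, all of norm at most $1$, such that $\langle\xi_\sigma,u_t\rangle=\alpha\sigma_t$.

- If $p\le2$, take $u_t=e_t$ and $\xi_\sigma=\alpha\sum_t\sigma_te_t$, with $\alpha=n^{1/p-1}$.
- If $p>2$, index the coordinates by $\sigma$. Take $u_t=(\sigma_t/2)_\sigma$ and $\xi_\sigma=e_\sigma$, with $\alpha=1/2$. Here $\|u_t\|_p=2^{n/p}/2\le1$.

Since $N\ge C^2$, both cases give $\alpha^2n\gtrsim b_p(N)$.

The distribution chooses a uniform class $c$ and uniform signs. It outputs the point

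$$X=\eta\sum_t\varepsilon_tu_t,\qquad\eta=\frac R{\alpha n},$$

in block $c$, with label $c$. Put $V=n\eta^2\lesssim\gamma^2/b_p(N)$.

The ensemble contains the members $(c,\xi_\sigma)$ from all blocks, with repetitions as needed. Within distance $\gamma$ of a data point, the correct class has max score at least $\theta(R-\gamma)$. Every other class has score at most $\theta(\gamma)$. The gap is at least $(R-2\gamma)/60\ge\gamma$, which proves item 1.

**Single Classifier.** We first bound the chance that a flat function increases on one block. Let $f(0)=0$ and $\operatorname{curv}(f)\le K$, and regard $F=f(X)$ as a function of the signs. Adding one step at a time gives $|\mathbb EF|\le KV/2$.

Let $\partial_tF$ be half the difference between the values at $\varepsilon_t=1$ and $\varepsilon_t=-1$. By (1), $|\partial_s\partial_tF|\le2K\eta^2$ for $s\ne t$. The Fourier–Walsh coefficients of $F$ therefore satisfy

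$$\sum_{|T|\ge2}\hat F(T)^2\le\sum_{s<t}\mathbb E(\partial_s\partial_tF)^2\le2K^2V^2.$$

Thus $F$ is a linear form in the signs plus an error of second moment at most $\frac94K^2V^2$. The linear form is positive with probability at most $1/2$. For $y>0$, Markov's inequality gives

$$KV\le y/5\quad\Longrightarrow\quad\Pr(f(X)\ge y)\le\tfrac12+\tfrac9{100}<\tfrac58. \tag{16}$$

Now let $h$ have loss curvature $\Lambda$, and sort the classes by their probability at $0$. Let $c^\dagger$ be the most probable, and let $c$ be one of the $\lfloor C/2\rfloor$ least probable. Then $c\ne c^\dagger$ and $h_c(0)\le\min\{2/C,h_{c^\dagger}(0)\}$. Define

$$U(x)=\ln\frac{h_c(x)}{h_c(0)},\qquad W(x)=\ln\frac{h_{c^\dagger}(x)}{h_{c^\dagger}(0)},\qquad s=\frac{\gamma C}4.$$

If $h$ predicts $c$ at $x$ with margin $\gamma/2$, then $e^U\ge e^W+s$. By the convexity of $w\mapsto\ln(e^w+s)$, this implies

$$f(x):=U(x)-\frac{W(x)}{1+s}\ge\ln(1+s).$$

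The function $f$ vanishes at $0$ and has curvature at most $2\Lambda$. Suppose that $\Lambda\le\ln(1+s)/(10V)$. By (16), $h$ fails on at least $3/8$ of class $c$. At least one third of the classes qualify as $c$, so $R_{0,\gamma/2}\ge1/8$.

Finally, $\ln(1+s)/(10V)\gtrsim\Gamma_p$. This proves item 2, and with it $\Gamma(N,C,\gamma)\gtrsim\Gamma_p$. Rescaling the input gives the statement for every $\lambda$. ∎

### A.5 Proof of Theorem 4.6

Fix a class $c$. Treating the uniform classifier as one more member, write $g_c=\sum_j\pi_je^{-\ell^j}$, where $\sum_j\pi_j=1$ and $\ell^j$ is the loss of member $j$ for class $c$. Let $w_j=\pi_je^{-\ell^j}/g_c$. Along a unit-speed line, almost everywhere,

$$(-\ln g_c)''=\mathbb E_w(\ell^j)''-\operatorname{Var}_w\big((\ell^j)'\big).$$

The first term has absolute value at most $\lambda$. By (2) and Jensen's inequality, the variance is at most

$$2\lambda\,\mathbb E_w\ell^j\le2\lambda\ln\mathbb E_we^{\ell^j}=2\lambda\ln(1/g_c)\le2\lambda\ln(2C).$$

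This proves the curvature bound. The margin statement follows from $g_c-g_{c'}=(\bar h_c-\bar h_{c'})/2$. ∎

## B A Toy Example for Theorem 4.1

Take three points $-\delta,0,\delta$ on the line, with labels $1,2,1$. Use three logistic members whose logits for class $1$ are

$$\delta+2x,\qquad\delta-2x,\qquad-2\delta.$$

Each has loss curvature at most $1$. Writing $\operatorname{sig}$ for the logistic function, the max combiner classifies all three points correctly with margin

$$\gamma=\operatorname{sig}(3\delta)-\operatorname{sig}(2\delta),$$

which is asymptotic to $\delta/4$ as $\delta\to0$.

Any single classifier that does the same satisfies

$$\ell_1(\delta)+\ell_1(-\delta)-2\ell_1(0)\le-2\ln\frac{1+\gamma}{1-\gamma}\le-4\gamma.$$

Its loss curvature is therefore at least $4\gamma/\delta^2$, which is asymptotic to $1/(4\gamma)$. For $\delta=0.04$, the margin exceeds $0.0099$, and the single classifier needs more than $24$ times the curvature of the members.
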